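# Sharp block size thresholds for the permuted displacement method with application to antithetic particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract** The antithetic particle filter of Bizjajeva and Olsson gives each selected particle $\alpha$ offspring, which may be generated from uniforms coupled by the permuted displacement method. We ask whether such a block can have larger variance than $\alpha$ independent draws for a monotone, square integrable target function of one variable. The answer is no for $\alpha\le 6$ and yes for every $\alpha\ge 7$. Pairwise negative association, the usual sufficient condition, holds only for $\alpha\le3$, which settles an open question. For any block size, the variance of such a target is at most doubled, and it is not increased if the mean of the target is a median. For $\alpha\ge4$, the variance vanishes exactly when the Stieltjes measure of the target is symmetric and invariant under the doubling map. The variance comparisons carry over to one update of a fully adapted particle filter with real-valued states.

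**Keywords** Antithetic sampling · Doubling map · Negative association · Particle filter · Permuted displacement method

## 1 Introduction

*Antithetic sampling* (Hammersley and Morton 1956) replaces two independent uniforms by the pair $(U,1-U)$. For a monotone target function this never increases the variance. Arvidsen and Johnsson (1982) extended the construction to $\alpha$ uniforms with constant sum, and its exchangeable version is known as the *permuted displacement method* (Craiu and Meng 2005). Casarin et al. (2024) place the method in a general class of constant-sum schemes and study its concordance properties. Bizjajeva and Olsson (2016) suggest it as a generic way of coupling the offspring of a common ancestor in the *auxiliary particle filter* (APF) of Pitt and Shephard (1999).

Variance guarantees for monotone targets are normally derived from a negative dependence property; see Craiu and Meng (2005) and Lemieux (2018). Craiu and Meng (2005, Theorem 3) showed that the permuted displacement block is *pairwise negatively associated* (PNA) for $\alpha=3$. Bizjajeva and Olsson (2016, Section 2.2) record the case $\alpha\ge4$ as open, and we know of no later progress on it.

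PNA concerns two different monotone functions, however, while a Monte Carlo estimator applies the same function to every member of the block. This leads to a question that appears not to have been considered:

*For which block sizes is the permuted displacement method at least as accurate as independent sampling for every monotone target?*

We show that these are exactly the sizes $\alpha\le 6$ (Theorem 1). PNA already fails at $\alpha=4$ (Theorem 2), so the sizes $4$, $5$ and $6$ need a different argument. Ours writes the covariance structure as two kernels, one for thresholds on the same side of the median and one for thresholds on opposite sides, and separates them by a kernel of rank one. We also bound the possible loss uniformly in $\alpha$ (Theorem 3) and find all square integrable monotone targets that the block integrates without error (Theorem 4).

Section 2 describes the algorithm, Sect. 3 states the results, and Sect. 4 applies them to filtering. The proofs are in Appendix A and need no computer.

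### 1.1 Notation and definitions

For real $x$, let $\langle x\rangle$ be its fractional part, $\|x\|$ its distance to the nearest integer, and $x^\pm\triangleq\max(\pm x,0)$. For $g,h\in\mathsf L^2(0,1)$, we write $\bar h$, $\operatorname{Var}(h)$ and $\operatorname{Cov}(g,h)$ for the mean, variance and covariance under Lebesgue measure. The set of nondecreasing functions in $\mathsf L^2(0,1)$ is denoted by $\mathsf H$. Nonincreasing targets are covered by a change of sign.

The *doubling map* is $Tx\triangleq\langle 2x\rangle$, and we define the operators

$$
Ph(x)\triangleq\frac12\Big[h\Big(\frac x2\Big)+h\Big(\frac{x+1}2\Big)\Big],\qquad Sh(x)\triangleq h(\langle x+1/2\rangle),\qquad Rh(x)\triangleq h(1-x). \tag{1}
$$

Here $P$ is the classical transfer operator of $T$, that is, the adjoint of $h\mapsto h\circ T$. Note that $PS=P$, that $R$ commutes with $P$ and $S$, and that $P$ preserves monotonicity.

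### 1.2 List of notation

| Notation | Definition |
|---|---|
| $\alpha$, $n$ | Block size, $n=\alpha-2$ |
| $A$, $G$ | (10) |
| $c_d$, $e_d$, $Q$ | (7) |
| $J$, $\bar J$, $K$, $\bar K$ | (9) |
| $P$, $R$, $S$ | (1) |
| $\sigma^2_{\rm PD}$, $\sigma^2_{\rm ind}$, $\sigma^2_{\rm APF}$ | (3) |
| $V_\alpha$ | (2) |

## 2 Blockwise mutation by permuted displacement

### 2.1 The block

Throughout, $\alpha\ge2$ and $(U_1,\dots,U_\alpha)$ is the output of the following algorithm.

> **Algorithm 1** Permuted displacement method
>
> 1. Draw $r_1$ uniformly on $(0,1)$.
> 2. Set $r_k\leftarrow\langle2^{k-2}r_1+1/2\rangle$ for $2\le k\le\alpha-1$.
> 3. Set $r_\alpha\leftarrow1-\langle2^{\alpha-2}r_1\rangle$.
> 4. Return $r_1,\dots,r_\alpha$ in uniformly random order.

Each $U_k$ is uniform, and their sum is $\alpha/2$. Our object of study is

$$
V_\alpha(h)\triangleq\operatorname{Var}\Big[\sum_{k=1}^\alpha h(U_k)\Big]. \tag{2}
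$$

**Definition 1** (*safety*) The block size $\alpha$ is *safe* if $V_\alpha(h)\le\alpha\operatorname{Var}(h)$ for all $h\in\mathsf H$.

The block is PNA if $\operatorname{Cov}[g(U_1),h(U_2)]\le0$ for all nondecreasing $g,h$ for which the covariance exists. It is *negatively associated* (NA; Joag-Dev and Proschan 1983) if the same holds for coordinatewise nondecreasing functions of any two disjoint groups of coordinates. NA implies PNA, and PNA implies safety.

### 2.2 One update of the fully adapted filter

Let $L$ be a finite kernel from a state space $\Xi$ to $\mathbb R$, with $\Psi(\xi)\triangleq L(\xi,\mathbb R)>0$. Let $F^{\leftarrow}_\xi$ be the quantile function of the *optimal kernel* $L(\xi,\cdot)/\Psi(\xi)$. Given a weighted sample $\{(\xi_i,\omega_i)\}$, the fully adapted antithetic filter draws $M$ ancestors independently from $\hat\pi\propto\sum_i\omega_i\Psi(\xi_i)\delta_{\xi_i}$. Each ancestor $\xi$ receives the offspring $F_\xi^{\leftarrow}(U_1),\dots,F_\xi^{\leftarrow}(U_\alpha)$, with a fresh block for each ancestor. The $N=\alpha M$ offspring have equal weights.

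For a target function $f$, put $h_\xi\triangleq f\circ F^{\leftarrow}_\xi$ and assume that $h_\xi\in\mathsf L^2(0,1)$ for all $\xi$. Let $v_{\rm b}$ be the variance of $\bar h_\xi$ under $\hat\pi$, and let $v_{\rm w}\triangleq\int\operatorname{Var}(h_\xi)\,\hat\pi(\mathrm d\xi)$.

We compare this update with the one that uses independent offspring within each block, and with the standard APF that uses $N$ ancestors. Given the input sample, the three offspring averages of $f$ have the same mean. By the law of total variance, $N$ times their conditional variances are, respectively,

$$
\sigma^2_{\rm PD}=\alpha v_{\rm b}+\frac1\alpha\int V_\alpha(h_\xi)\,\hat\pi(\mathrm d\xi),\qquad \sigma^2_{\rm ind}=\alpha v_{\rm b}+v_{\rm w},\qquad\sigma^2_{\rm APF}=v_{\rm b}+v_{\rm w}. \tag{3}
$$

## 3 Theoretical results

### 3.1 Three thresholds

**Theorem 1** *The block size $\alpha$ is safe if and only if $\alpha\le6$. For each $\alpha\ge7$, the inequality $V_\alpha(h)>\alpha\operatorname{Var}(h)$ holds for some $h\in\mathsf H$ taking three values, and also for some bounded, smooth and strictly increasing $h$.*

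**Theorem 2** *The block is PNA if and only if $\alpha\le3$. It is NA if and only if $\alpha=2$.*

*Remark 1* The counterexamples are explicit (see Sect. A.6). For $\alpha=4$,

$$
\mathbb P\Big(U_1<\frac1{64},\ U_2>\frac{17}{32}\Big)=\frac{44}{45}\,\mathbb P\Big(U_1<\frac1{64}\Big)\,\mathbb P\Big(U_2>\frac{17}{32}\Big), \tag{4}
$$

whereas PNA requires a factor of at least one. For $\alpha=7$, the variance is increased for

$$
h=\mathbb 1_{(129/256,\,1)}-472\cdot\mathbb 1_{(0,\,1/4096)}. \tag{5}
$$

The relative excess in this example is below $10^{-4}$. The failure does not disappear for large blocks:

$$
\lim_{\alpha\to\infty}\frac{V_\alpha(h)}{\alpha\operatorname{Var}(h)}=1+\frac{10}{4151}\qquad\text{for }h=\mathbb 1_{(3/4,\,1)}-256\cdot\mathbb 1_{(0,\,1/4096)}. \tag{6}
$$

### 3.2 Guarantees for arbitrary block sizes

The targets in (5) and (6) are skewed. The next result shows that they have to be, and that the loss is bounded.

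**Theorem 3** *Let $\alpha\ge2$ and $h\in\mathsf H$.*

*(i) If $\bar h$ is a median of $h(U_1)$, then $V_\alpha(h)\le\alpha\operatorname{Var}(h)$. This applies in particular when the law of $h(U_1)$ is symmetric.*

*(ii) In all cases, $V_\alpha(h)\le(2\alpha-2)\operatorname{Var}(h)$.*

### 3.3 Targets that are integrated exactly

For $h\in\mathsf H$, let $\eta_h$ be its Lebesgue–Stieltjes measure on the open interval $(0,1)$. This measure is infinite when $h$ is unbounded.

**Theorem 4** *Let $h\in\mathsf H$.*

*(i) For $\alpha\ge4$, we have $V_\alpha(h)=0$ if and only if*

$$
\eta_h(T^{-1}\mathsf B)=\eta_h(1-\mathsf B)=\eta_h(\mathsf B)\quad\text{for all Borel sets }\mathsf B\subseteq(0,1).
$$

*(ii) For $\alpha=3$, the first of these two equalities is necessary and sufficient.*

*(iii) If $\alpha\ge3$ and $h$ is locally absolutely continuous, then $V_\alpha(h)=0$ if and only if $h$ is affine.*

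*Remark 2* The exact targets are thus the same for all $\alpha\ge4$. Lebesgue measure gives the uniform law. For odd $q$, the measure $\sum_{j=1}^{q-1}\delta_{j/q}$ gives the uniform law on $q$ equally spaced points. The infinite measure $\sum_{j\ge1}(\delta_{2^{-j}}+\delta_{1-2^{-j}})$ gives the law with mass $2^{-j-1}$ at each of $\pm j$, $j\ge1$. In the terminology of Wang and Wang (2011), Algorithm 1 provides a complete mix of all these laws at once.

*Remark 3* Bizjajeva and Olsson (2016, Section 2.2) state that the block attains the smallest possible correlation (*extreme antithesis*) for all monotone targets. This holds only for $\alpha=2$: Gaussian variables admit a constant-sum coupling for every $\alpha$, but by Theorem 4(iii) Algorithm 1 does not produce one when $\alpha\ge3$. Craiu and Meng (2005) had already pointed out that uniform and normal marginals may require different optimal couplings. The limit theorems of Bizjajeva and Olsson do not depend on this statement.

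## 4 Application to state-space models

**Corollary 1** *In the setting of Sect. 2.2, let $f$ be monotone.*

*(i) If $\alpha\le6$, or if $\bar h_\xi$ is a median of $h_\xi(U_1)$ for every $\xi$, then $\sigma^2_{\rm PD}\le\sigma^2_{\rm ind}$.*

*(ii) For every $\alpha$, we have $\sigma^2_{\rm PD}\le\sigma^2_{\rm ind}+(1-2/\alpha)v_{\rm w}$.*

*(iii) If $\alpha\ge7$ and the optimal kernel is an atomless law that does not depend on $\xi$, then $\sigma^2_{\rm PD}>\sigma^2_{\rm ind}=\sigma^2_{\rm APF}$ for some bounded monotone $f$.*

Parts (i) and (ii) follow by inserting Theorems 1 and 3 into (3). For (iii), take $f=h\circ F$, where $F$ is the distribution function of the optimal kernel and $h$ is given by Theorem 1. Then $h_\xi=h$ and $v_{\rm b}=0$.

*Example 1* (*ARCH model*) Bizjajeva and Olsson (2016) consider the model

$$
X_{k+1}=W_{k+1}\sqrt{\beta_0+\beta_1X_k^2},\qquad Y_k=X_k+\sigma W'_k,
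$$

with independent standard Gaussian noise. Its optimal kernel is Gaussian. When the filter mean is estimated, Corollary 1(i) therefore applies to every block size. For general square integrable monotone targets it applies up to $\alpha=6$, and the case $\beta_1=0$ shows that this range cannot be extended.

*Remark 4* Safe blocks of any size are obtained by concatenating independent outputs of Algorithm 1 of sizes at most six and permuting the result. The sum remains constant. With sizes two and three this is the exchangeable version of the construction of Gaffke and Rüschendorf (1981); see Casarin et al. (2024).

## 5 Conclusion

The permuted displacement method is NA up to block size two, PNA up to three, and safe for monotone targets up to six. Larger blocks can lose against independent sampling, but only for targets whose mean is not a median, and by less than a factor of two. We have not determined the worst-case ratio over all $\alpha$ and all $h\in\mathsf H$. By (6) and Theorem 3, it lies between $1.002$ and $2$.

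## A Proofs

For $\alpha=2$ the block is $(U,1-U)$, which is NA and hence safe. From now on $n\triangleq\alpha-2\ge1$.

### A.1 Covariance formulas

Let $c_0\triangleq1$ and $c_d\triangleq n+1-d$ for $1\le d<n$. Let $e_d\triangleq1$ for $1\le d<n$ and $e_n\triangleq2$. Then $\sum_dc_d=n(n+1)/2$ and $\sum_de_d=n+1$. Define

$$
Q(g,h)\triangleq\sum_{d=0}^{n-1}c_d\operatorname{Cov}(P^dg,Sh)+\sum_{d=1}^ne_d\operatorname{Cov}(P^dg,Rh). \tag{7}
$$

**Lemma 1** *For $g,h\in\mathsf L^2(0,1)$,*

$$
\alpha(\alpha-1)\operatorname{Cov}[g(U_1),h(U_2)]=Q(g,h)+Q(h,g),\qquad V_\alpha(h)=\alpha\operatorname{Var}(h)+2Q(h,h). \tag{8}
$$

*Proof* It suffices to show that $\sum_{j<k}\operatorname{Cov}[g(r_j),h(r_k)]=Q(g,h)$. We have $h(r_k)=Sh(T^{k-2}r_1)$ for $2\le k<\alpha$, and $h(r_\alpha)=Rh(T^nr_1)$. Since $T$ preserves Lebesgue measure and $PS=P$, the pairs contribute as follows.

- The pairs $(1,k)$ with $k<\alpha$ give $\operatorname{Cov}(P^dg,Sh)$ once for each $0\le d<n$.
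- The $n-d$ pairs with $2\le j<k<\alpha$ and $k-j=d$ each give $\operatorname{Cov}(P^dg,Sh)$.
- The pairs $(j,\alpha)$ with $j\ge2$ give $\operatorname{Cov}(P^dg,Rh)$ once for each $1\le d\le n$.
- The pair $(1,\alpha)$ gives $\operatorname{Cov}(P^ng,Rh)$. □

For $s\in(0,1/2]$, let $\ell_s\triangleq s^{-1}\mathbb 1_{(0,s)}$. For $\theta>0$ and $t\in(0,1/2]$, write $u=\langle\theta\rangle$ and $\delta=1/2-t$, and put

$$
\begin{aligned}
K(\theta,t)&\triangleq\frac1\theta\Big[u-\frac{\min\{(u-1/2)^+,t\}}t\Big],&\quad\bar K(\theta,t)&\triangleq\frac1\theta\min\Big\{u,\frac{(1-u)(1-t)}t\Big\},\\
J(\theta,t)&\triangleq\frac1\theta\Big[u-\frac{\min\{(u-\delta)^+,t\}}t\Big],&\bar J(\theta,t)&\triangleq\frac1\theta\min\Big\{\frac{u(1-t)}t,1-u\Big\}.
\end{aligned} \tag{9}
$$

With the same ranges of summation as in (7), set

$$
\begin{aligned}
a(s,t)&\triangleq\sum_dc_dK(2^ds,t)+\sum_de_d\bar K(2^ds,t),&\quad A(s,t)&\triangleq a(s,t)+a(t,s),\\
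b(s,t)&\triangleq\sum_dc_dJ(2^ds,t)-\sum_de_d\bar J(2^ds,t),&G(s,t)&\triangleq b(s,t)+b(t,s).
\end{aligned} \tag{10}
$$

**Lemma 2** *For $s,t\in(0,1/2]$,*

$$
Q(\ell_s,\ell_t)=Q(R\ell_s,R\ell_t)=-a(s,t),\qquad Q(\ell_s,R\ell_t)=Q(R\ell_s,\ell_t)=-b(s,t). \tag{11}
$$

*Every $h\in\mathsf H$ equals $h(1/2)+\int R\ell_t\,\mu(\mathrm dt)-\int\ell_s\,\nu(\mathrm ds)$ almost everywhere, for some finite measures $\mu,\nu$ on $(0,1/2]$, and*

$$
2Q(h,h)=2\iint G\,\mathrm d\nu\,\mathrm d\mu-\iint A\,\mathrm d\mu\,\mathrm d\mu-\iint A\,\mathrm d\nu\,\mathrm d\nu. \tag{12}
$$

*Proof* If $x$ is uniform on $(0,s)$, then $T^dx$ is the fractional part of a uniform variable on $(0,\theta)$, where $\theta=2^ds$. Hence, for an interval $\mathsf I\subseteq(0,1)$ of length $t$,

$$
\operatorname{Cov}(P^d\ell_s,t^{-1}\mathbb 1_{\mathsf I})=\theta^{-1}\big[t^{-1}|\mathsf I\cap(0,u)|-u\big].
$$

The functions $S\ell_t$, $R\ell_t$, $SR\ell_t$ and $\ell_t$ correspond to the intervals $(1/2,1/2+t)$, $(1-t,1)$, $(\delta,1/2)$ and $(0,t)$. They give the values $-K$, $-\bar K$, $-J$ and $\bar J$, respectively. Together with $Q(Rg,Rh)=Q(g,h)$, this proves (11).

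On $(0,1/2)$, the functions $Rh-h(1/2)$ and $h(1/2)-h$ are nonnegative, nonincreasing and integrable. They are therefore mixtures of the $\ell_s$ with finite mixing measures. Formula (12) follows from (11) by applying Tonelli's theorem to these two square integrable parts. □

### A.2 Proof of Theorem 1

For given $(s,t)$, abbreviate $\theta_d=2^ds$, $K_d=K(\theta_d,t)$, $J_d=J(\theta_d,t)$ and $\rho_d=\|\theta_d\|/\theta_d$. Put also $\varepsilon=1/2-s$. We use the following facts.

**(a)** We have $1\ge\rho_d\ge\rho_{d+1}$, with $\rho_d=1$ if $\theta_d\le1/2$. Both $\bar K(\theta_d,t)$ and $\bar J(\theta_d,t)$ are at least $\rho_d$.

**(b)** We have $K_d\ge-\rho_d$ and $K_d\ge-\delta/\theta_d$. If $\langle\theta_d\rangle\le1/2$, then $K_d=\rho_d$. If $\theta_d\in(1/2,1]$, then $K_d\ge-\delta/(1-\delta)$.

**(c)** We have $J_d\le\rho_d$. If $\theta_d\in[1/2,1]$, then $J_d=-\rho_d$. If $t\ge1/4$, then $J_d\le\rho_{d+1}$.

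Fact (a) follows from $\|2\theta\|\le2\|\theta\|$ and $(1-t)/t\ge1$. For the others, note that $\theta K$ and $\theta J$ are piecewise linear in $u$, with vertices

$$
\theta K:\ (0,0),\ (\tfrac12,\tfrac12),\ (1-\delta,-\delta),\ (1,0);\qquad\theta J:\ (0,0),\ (\delta,\delta),\ (\tfrac12,-\tfrac12),\ (1,0).
$$

Facts (b) and (c) are read off from these graphs. For the last claim in (c), observe that when $\delta\le1/4$ the first three vertices of $\theta J$ lie on or below the concave function $\min(u,1/2-u)=\|2u\|/2$ on $[0,1/2]$.

**The case $\alpha=3$.** Here $A\ge2$ by (a) and (b). Moreover, $J(s,t)=1-(s+t-1/2)^+/(st)$ is symmetric, so

$$
\tfrac12G(s,t)\le J(s,t)-\frac{\|2s\|}{2s}-\frac{\|2t\|}{2t}.
$$

The right-hand side is nonpositive if $\min(s,t)\le1/4$. Otherwise it equals $(3\varepsilon\delta-1/4)/(st)<0$. Thus $G\le0\le A$, and (12) gives safety.

**The cases $\alpha=4,5,6$.** Let $\mathsf I_1=(0,1/8]$, $\mathsf I_2=(1/8,1/4]$ and $\mathsf I_3=(1/4,1/2]$.

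**Lemma 3** *Let $\varphi$ take on $\mathsf I_1,\mathsf I_2,\mathsf I_3$ the values $3,2,1$ if $n=4$, and the values $2,7/4,1$ if $n\in\{2,3\}$. Then*

$$
G(s,t)\le2\varphi(s)\varphi(t)\le A(s,t),\qquad s,t\in(0,1/2].
$$

By (12), the lemma yields $Q(h,h)\le-\big(\int\varphi\,\mathrm d\mu-\int\varphi\,\mathrm d\nu\big)^2\le0$, which is safety.

*Proof of Lemma 3* Since $K_0=1\ge J_0$, fact (a) gives $a\ge1+a_0$ and $b\le1+b_0$, where

$$
a_0\triangleq\begin{cases}2K_1+\rho_1+2\rho_2,&n=2,\\3K_1+2K_2+\rho_1+\rho_2+2\rho_3,&n=3,\\4K_1+3K_2+2K_3+\rho_1+\rho_2+\rho_3+2\rho_4,&n=4,\end{cases}
$$

and $b_0$ is obtained by replacing $K_d$ with $J_d$ and $\rho_d$ with $-\rho_d$. By (b),

$$
cK_d+\rho_d\ge-(c-1)K_d^-\ge-(c-1)\rho_d\qquad(c\ge1). \tag{13}
$$

*Case $s\in\mathsf I_1$.* Here $K_1=K_2=\rho_1=\rho_2=1$. By (13), $a_0\ge5,7,8$ for $n=2,3,4$, respectively. From $J_d\le\rho_d$ we get $b_0\le-1,3,6$. If $t\in\mathsf I_3$, then $J_d\le\rho_{d+1}$ improves this to $b_0\le-1,1,4$.

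*Case $s\in\mathsf I_2$.* Here $K_1=\rho_1=1$ and $\theta_2\in(1/2,1]$. Suppose first that $n\le3$, or that $n=4$ and $s\le3/16$, in which case $K_3\ge0$. Then (13) gives

$$
a_0\ge n+1-(n-2)K_2^-\ge3.
$$

If in addition $n=4$ and $t\in\mathsf I_3$, then $K_2^-\le\delta/(1-\delta)\le1/3$, so $a_0\ge4$. In the remaining case $n=4$, $s>3/16$, we have $\rho_3\le\rho_2\le1/3$, and (13) gives $a_0\ge5-2/3-1/3=4$.

Since $J_2=-\rho_2$ and $J_3\le\rho_3\le\rho_2$, we also have

$$
b_0\le n(J_1-\rho_2)-1+\rho_2.
$$

This is at most $n-1$. It is at most $0$ when $t\in\mathsf I_3$, because then $J_1\le\rho_2$.

*Case $s\in\mathsf I_3$.* Here $\theta_1\in(1/2,1]$, so $J_1=-\rho_1$ and

$$
b_0\le-(n+1)\rho_1+2\rho_2+\rho_3\le0.
$$

If $s\le3/8$, then $K_2=\rho_2\ge\rho_3$, so the terms of $a_0$ with $d\ge2$ have a nonnegative sum. Hence $a_0\ge-(n-1)\delta/(1-\delta)$. This is at least $-(n-1)$ for all $t$, and at least $-3(n-1)/5$ for $t\in\mathsf I_2$. If $s>3/8$, then $\rho_d\le1/3$ for all $d\ge1$, and (13) gives $a_0\ge-2$ for $n=4$ and $a_0\ge-1$ for $n\le3$.

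*Case $s,t\in\mathsf I_3$.* For this pair we need the sharper bound $a_0(s,t)+a_0(t,s)\ge0$. By (9), $K(2s,t)\ge1-(2s-1/2)/(2st)$, and so

$$
K(2s,t)+K(2t,s)\ge\frac{(1-2s)(1-2t)}{2st}\ge0.
$$

Furthermore, $\rho_1=\varepsilon/s$, and (b) gives

$$
\sum_{d\ge2}c_dK_d\ge-\frac\delta s\sum_{d\ge2}c_d2^{-d}\ge-\frac\delta s.
$$

Adding the same bounds with $s$ and $t$ interchanged, we obtain

$$
a_0(s,t)+a_0(t,s)\ge\frac{\varepsilon-\delta}s+\frac{\delta-\varepsilon}t=\frac{(\varepsilon-\delta)^2}{st}\ge0.
$$

Summing the estimates for $(s,t)\in\mathsf I_i\times\mathsf I_j$ and for $(t,s)$ gives the following table, which proves the lemma.

| $(i,j)$ | $(1,1)$ | $(1,2)$ | $(1,3)$ | $(2,2)$ | $(2,3)$ | $(3,3)$ |
|---|---|---|---|---|---|---|
| $n=4$: lower bound on $A-2$ | 16 | 11 | 5 | 6 | 2 | 0 |
| $n=4$: $2\varphi(s)\varphi(t)-2$ | 16 | 10 | 4 | 6 | 2 | 0 |
| $n=4$: upper bound on $G-2$ | 12 | 9 | 4 | 6 | 0 | 0 |
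| $n=2,3$: lower bound on $A-2$ | 10 | 8 | 3 | 6 | 9/5 | 0 |
| $n=2,3$: $2\varphi(s)\varphi(t)-2$ | 6 | 5 | 2 | 33/8 | 3/2 | 0 |
| $n=2,3$: upper bound on $G-2$ | 6 | 5 | 1 | 4 | 0 | 0 |

□

**The case $\alpha\ge7$.** We place one threshold far out in the lower tail and the other just above the median. The computation is valid for all $n\ge2$. Let $0<\delta\le2^{-n-2}$, and put $s=2^{1-n}\delta$, $t=1/2-\delta$ and $r=\delta/t$.

For the indices $d$ occurring in (10), formula (9) gives

$$
J(2^ds,t)=1,\qquad\bar J(2^ds,t)=1+2r,\qquad K(2^ds,s)=\bar K(2^ds,s)=1.
$$

Also $J(t,s)=K(t,t)=1$. For $1\le d\le n$ we have $\langle2^dt\rangle=1-2^d\delta\ge3/4$, so that

$$
-J(2^dt,s)=\bar J(2^dt,s)=r,\qquad K(2^dt,t)=\frac rt(1-t-2^{-d}),\qquad\bar K(2^dt,t)=\frac rt(1-t).
$$

Consequently,

$$
\begin{aligned}
G(s,t)&=\frac{n(n-1)}2-\Big[\frac{n(n+1)}2+3n+2\Big]r,\qquad A(s,s)=(n+1)(n+2),\\
A(t,t)&=2+\frac{2r}t\Big[\sum_{d=1}^{n-1}c_d(1-t-2^{-d})+(n+1)(1-t)\Big].
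\end{aligned} \tag{14}
$$

For small $\delta$, the number $\kappa=G(s,t)/A(s,s)$ is positive. Then $h=R\ell_t-\kappa\ell_s$ belongs to $\mathsf H$ and takes three values. By (12), as $\delta\downarrow0$,

$$
2Q(h,h)=\frac{G^2(s,t)}{A(s,s)}-A(t,t)\longrightarrow\frac{n^2(n-1)^2}{4(n+1)(n+2)}-2.
$$

The limit increases with $n$ and equals $8/21>0$ at $n=5$. Hence no $\alpha\ge7$ is safe. Finally, $Q$ is continuous on $\mathsf L^2$, and the bounded, smooth, strictly increasing functions are dense in $\mathsf H$. This completes the proof. □

### A.3 Proof of Theorem 2

Up to an additive constant, each indicator $\mathbb 1_{(x,1)}$ is almost everywhere a positive multiple of some $-\ell_s$ or $R\ell_t$. For $\alpha=3$, the inequalities $G\le0\le A$, together with (8) and (11), therefore show that $(U_1,U_2)$ is negatively quadrant dependent. This is equivalent to PNA (Lehmann 1966), and we recover the result of Craiu and Meng.

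For $\alpha\ge4$ and small $\delta$, formula (14) gives

$$
\alpha(\alpha-1)\operatorname{Cov}[-\ell_s(U_1),R\ell_t(U_2)]=G(s,t)>0. \tag{15}
$$

So PNA fails, and hence so does NA.

It remains to exclude NA for $\alpha=3$. With $y=Tr_1$, the block is a random ordering of $y/2$, $(1+y)/2$ and $1-y$. The event $\mathsf E=\{U_2>3/5,\ U_3>3/5\}$ occurs exactly when $y\in(1/5,2/5)$ and $U_1=y/2$. Thus $\mathbb P(\mathsf E)=1/15$ and $\mathsf E\subseteq\{U_1>1/10\}$. These two increasing events depend on disjoint coordinates, and their indicators have covariance $1/150>0$. □

### A.4 Proof of Theorem 3

Since $P^dh$ is nondecreasing and $Rh$ is nonincreasing, the second sum in (7) is nonpositive for $g=h$. Put $X_d\triangleq\operatorname{Cov}(P^dh,Sh)$ and $z\triangleq\bar h-h(1/2)$. The function $Sh-h(1/2)$ is nonnegative on $(0,1/2)$ and nonpositive on $(1/2,1)$. Hence

$$
X_d=\int_0^1(P^dh-\bar h)\,[Sh-h(1/2)]\,\mathrm dx\le z\,[P^dh(1/2)-\bar h]. \tag{16}
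$$

Under the assumption of (i) we have $h(1/2-)\le\bar h\le h(1/2+)$, so we may redefine $h(1/2)=\bar h$. Then $z=0$ and all $X_d\le0$, which proves (i).

We turn to (ii). By (16), $X_0\le-z^2\le0$. For $n\ge2$, the partial sums $Z_m\triangleq X_1+\dots+X_m$ satisfy

$$
\sum_{d=1}^{n-1}c_dX_d=\sum_{m=1}^{n-1}Z_m+Z_{n-1}.
$$

By (8), it therefore suffices to show that $Z_m\le\operatorname{Var}(h)/2$ for every $m$. By approximation we may take $h\in C^1[0,1]$. Replacing $h$ by $-Rh$ if necessary, we may also assume that $z\ge0$.

Let $H\triangleq\sum_{d=1}^m[P^dh(1/2)-\bar h]$, so that $Z_m\le zH$ by (16). If $H\le0$ there is nothing to prove. Otherwise $zH\le(z+H)^2/4$, and it is enough to establish

$$
z+H\le\sqrt{2\operatorname{Var}(h)}. \tag{17}
$$

We disregard dyadic points below. Let $\tau(x)$ be $x$ minus its nearest integer, and let $\lambda_m(s)\triangleq\sum_{d=1}^m2^{-d}\tau(2^ds)$. For the function $\mathbb 1_{(s,1)}$, the quantity $P^dh(1/2)-\bar h$ equals $2^{-d}\tau(2^ds)$. By linearity,

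$$
z+H=\int_0^1\zeta(s)h'(s)\,\mathrm ds,\qquad\zeta\triangleq\lambda_m-\tau.
$$

We claim that $\lambda_m(s)\le1/4$ if $\langle2s\rangle<1/2$, and that $\lambda_m(s)\le0$ if $\langle2s\rangle>1/2$. This is clear for $m=0$. With $y=\langle2s\rangle$ we have $2\lambda_m(s)=\tau(y)+\lambda_{m-1}(y)$. On the four successive quarters of $(0,1)$, the induction hypothesis bounds this by

$$
\tfrac14+\tfrac14,\qquad\tfrac12+0,\qquad-\tfrac14+\tfrac14,\qquad0+0,
$$

which proves the claim. Using $\tau(x)\le x$ for the first $j$ terms of $\lambda_m$ and the claim for the rest, we obtain

$$
\lambda_m(x)\le jx+2^{-j-2},\qquad x>0,\ j\ge0. \tag{18}
$$

Now define

$$
\psi(s)\triangleq\begin{cases}\inf_{i\ge1}(is+2^{-i-3}),&0\le s\le9/16,\\\min\{5/8,\ 5/4-s,\ 2-2s\},&9/16<s\le1.\end{cases}
$$

Then $\zeta\le\psi$, as the following three bounds show.

- For $s<1/2$ we have $\zeta(s)=\lambda_m(s)-s$, and (18) with $j=i+1$ applies.
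- For $s>1/2$ we have $\zeta(s)=1-s+\lambda_m(s-1/2)$. By (18) with $j=2,1,0$, this is at most $s+1/16$, $5/8$ and $5/4-s$.
- For $s>3/4$, the claim gives $\zeta(s)\le1-s$.

The function $\psi$ is absolutely continuous and vanishes at $0$ and $1$. Its slope is $i$ on $(2^{-i-4},2^{-i-3})$ for $i\ge2$. Between the successive points $1/32,\ 9/16,\ 5/8,\ 3/4,\ 1$, its slopes are $1,0,-1,-2$. Thus

$$
\int_0^1(\psi')^2\,\mathrm ds=\sum_{i\ge2}i^22^{-i-4}+\frac{17}{32}+\frac18+1=2.
$$

Since $h'\ge0$, integration by parts gives

$$
z+H\le\int_0^1\psi h'\,\mathrm ds=-\int_0^1\psi'\,(h-\bar h)\,\mathrm ds,
$$

and (17) follows from the Cauchy–Schwarz inequality. □

### A.5 Proof of Theorem 4

Assume that $\bar h=0$, and extend $h$ periodically. Then $V_\alpha(h)=0$ if and only if

$$
h(x)+\sum_{j=0}^{n-1}h(2^jx+1/2)+h(-2^nx)=0\quad\text{almost everywhere}. \tag{19}
$$

The linear map on the left commutes with $R$. So (19) holds for $h$ if and only if it holds for both $h_\pm\triangleq(h\pm Rh)/2$.

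For each odd integer $k$, collect Fourier coefficients in the series

$$
F_\pm(w)\triangleq\sum_{i\ge0}\hat h_\pm(2^ik)\,w^i.
$$

Composition with $T$ multiplies such a series by $w$, and $S$ changes the sign of its constant term. With $p(w)\triangleq1+w+\dots+w^{n-1}$, equation (19) is therefore equivalent to

$$
[1+p(w)\pm w^n]\,F_\pm(w)=2F_\pm(0)\,p(w)\quad\text{for both signs and all odd }k. \tag{20}
$$

*The odd part.* Since $1+p(w)-w^n=(2-w)p(w)$, equation (20) says that $\hat h_-(2l)=\hat h_-(l)/2$ for all $l\ne0$. As $\widehat{Ph}(l)=\hat h(2l)$, this means that $2Ph_-=h_-$.

*The even part.* For $n=1$, equation (20) gives in the same way $2Ph_+=-h_+$. For $n\ge2$ we show that it forces $h_+=0$. This step uses monotonicity, through the estimate

$$
\hat h(l)=o(|l|^{-1/2}).
$$

To verify the estimate, note that the two end intervals of length $1/|l|$ contribute $o(|l|^{-1/2})$ by the Cauchy–Schwarz inequality. Integration by parts bounds the remaining contribution by a constant times $(|h(1/|l|)|+|h(1-1/|l|)|)/|l|$. This is also $o(|l|^{-1/2})$, since $x[h^2(x)+h^2(1-x)]\to0$ as $x\downarrow0$ for monotone $h\in\mathsf L^2$.

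The coefficients of $F_+$ are thus $o(2^{-i/2})$. Hence $F_+$ is analytic for $|w|<\sqrt2$, and $(1-\gamma)F_+(\gamma w)\to0$ as $\gamma\uparrow1$ whenever $|w|\le\sqrt2$.

The polynomial $q(w)\triangleq1+p(w)+w^n$ is monic with constant term $2$. It therefore has a root $w_0$ with $|w_0|\le2^{1/n}\le\sqrt2$. Evaluate (20) at $\gamma w_0$ and let $\gamma\uparrow1$. Since $q(\gamma w_0)=O(1-\gamma)$, we obtain $F_+(0)p(w_0)=0$. If $p(w_0)$ were zero, then $w_0^n=1$ and $q(w_0)=2$, a contradiction. So $F_+(0)=0$, and (20) gives $F_+\equiv0$. This holds for every odd $k$, whence $h_+=0$. Conversely, $h_+=0$ satisfies (20).

We have shown that $V_3(h)=0$ if and only if $2Ph=-Rh$, and that for $\alpha\ge4$, $V_\alpha(h)=0$ if and only if $2Ph=-Rh=h$. These three functions are nondecreasing with mean zero. Their Stieltjes measures assign to $\mathsf B\subseteq(0,1)$ the masses $\eta_h(T^{-1}\mathsf B)$, $\eta_h(1-\mathsf B)$ and $\eta_h(\mathsf B)$, respectively. This proves (i) and (ii).

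For (iii), differentiating $2Ph=-Rh$ gives $RPh'=h'$ almost everywhere. For $c>0$, let $g=\min(h',c)$. Then $RPg\le g$, and the two sides have the same integral, so $RPg=g$. It follows that $|\hat g(l)|=|\hat g(4^jl)|\to0$ as $j\to\infty$ for every $l\neq0$. Thus $g$ is constant. Since $c$ is arbitrary, $h'$ is constant. The converse holds because the block has constant sum. □

### A.6 Demonstration of (4)–(6)

For (4), take $n=2$ and $\delta=1/32$ in (14). Then $s=1/64$, $r=1/15$ and $G(s,t)=4/15$. By (15), the ratio of the joint probability to the product of the marginal ones is $1-G(s,t)/12=44/45$.

For (5), take $n=5$ and $\delta=1/256$. Then $s=1/4096$, and (14) gives

$$
G(s,t)=10-\frac{32}{127},\qquad A(s,s)=42,\qquad A(t,t)=2+\frac{3112}{127^2}.
$$

The target equals $t(R\ell_t-\kappa\ell_s)$ with $\kappa=472/2032$, and

$$
2\kappa G(s,t)-\kappa^2A(s,s)-A(t,t)=0.0695\ldots>0.
$$

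The excess $2Q(h,h)$ is thus about $0.017$, while $7\operatorname{Var}(h)$ is about $383$.

The target in (6) is a multiple of $h=R\ell_t-\ell_s/4$, with $t=1/4$ and $s=2^{-12}$. Here $\operatorname{Var}(h)=4151/16$, and $P^dh$ is constant for $d\ge12$. By (9),

$$
\sum_{d\ge1}K(2^dt,t)=1,\qquad\sum_{d\ge1}K(2^ds,s)=11,\qquad\sum_{d\ge1}[J(2^ds,t)+J(2^dt,s)]=8.
$$

As $\alpha\to\infty$, we have $c_d/\alpha\to1$ for each $d\ge1$, while $c_0$ and the $e_d$ stay bounded. Therefore $2Q(h,h)/\alpha\to2(8/4-1-11/16)=5/8$, which gives (6). □

## References

Arvidsen, N. I., Johnsson, T. (1982). Variance reduction through negative correlation, a simulation study. *Journal of Statistical Computation and Simulation*, *15*, 119–127.

Bizjajeva, S., Olsson, J. (2016). Antithetic sampling for sequential Monte Carlo methods with application to state-space models. *Annals of the Institute of Statistical Mathematics*, *68*, 1025–1053.

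Casarin, R., Craiu, R. V., Frattarolo, L., Robert, C. P. (2024). Living on the edge: An unified approach to antithetic sampling. *Statistical Science*, *39*, 115–136.

Craiu, R. V., Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Annals of Statistics*, *33*, 661–697.

Gaffke, N., Rüschendorf, L. (1981). On a class of extremal problems in statistics. *Mathematische Operationsforschung und Statistik, Series Optimization*, *12*, 123–135.

Hammersley, J. M., Morton, K. W. (1956). A new Monte Carlo technique: Antithetic variates. *Proceedings of the Cambridge Philosophical Society*, *52*, 449–475.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, *11*, 286–295.

Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics*, *37*, 1137–1153.

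Lemieux, C. (2018). Negative dependence, scrambled nets, and variance bounds. *Mathematics of Operations Research*, *43*, 228–251.

Pitt, M. K., Shephard, N. (1999). Filtering via simulation: Auxiliary particle filters. *Journal of the American Statistical Association*, *94*, 590–599.

Wang, B., Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, *102*, 1344–1360.
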